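# Minimax Regret of Topic-Aware Contextual Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In topic-aware contextual cascading bandits, the click probability is a logistic function of a bilinear form in $d_a$ item features and $d_h$ features of the preceding topic sequence. With $d=d_hd_a$, Choi, Hwang and Oh proved regret $\widetilde{\mathcal O}(\bar p^{(K-1)/2}d\sqrt T+Kd^2+\kappa_\star d^2)$, where $K$ is the cascade length, $\bar p$ bounds the no-click probabilities and $\kappa_\star$ is an inverse curvature. For feature sequences fixed in advance, we improve this to
$$\widetilde{\mathcal O}\Big(\sqrt{d\,m\,\mathcal V_T}+\frac{d^2}{1-\bar p}\Big),$$
where $m\le d_h+d_a$ and $\mathcal V_T\le\bar p^KT$ is the total reward variance of the optimal cascades. When $d_h=d_a$, the dimension factor falls from $d$ to at most order $d^{3/4}$, with no rank assumption on the parameter. Under explicit size conditions, we prove a lower bound that matches the leading term, up to logarithms, simultaneously in both dimensions, the cascade length, the click probability and the horizon. For adaptively chosen features, the upper bound holds with $m=d$, which still improves the earlier theorem.

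## 1 Introduction

A ranked feed is read from the top until something is clicked, and a reader's interest in an item can depend on the subjects just passed over. Choi, Hwang and Oh [8] model this by *topic-aware contextual cascading bandits* (TopicCB). A cascade consists of $K$ items with distinct topics. An item with feature $x\in\mathbb R^{d_a}$, examined after topic history $s$, is clicked with probability $\mu(\phi(s)^\top\Theta_\star x)$, where $\phi(s)\in\mathbb R^{d_h}$. Their main theorem gives regret
$$\widetilde{\mathcal O}\big(\bar p^{(K-1)/2}d\sqrt T+Kd^2+\kappa_\star d^2\big),\qquad d=d_hd_a.\tag{1}$$

Their accompanying lower bound leaves two gaps. Its no-click factor has exponent $K-1$, twice the exponent in (1). It also requires $K\ge d_h-1$. As a result, although it displays the factor $d_hd_a$, its value never exceeds order $\sqrt{d_h}\,d_a\sqrt T$ (Section 3.3). We therefore ask: *what is the minimax regret of TopicCB as a joint function of the two dimensions and the cascade length?*

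The features $x\otimes\phi(s)$ have metric entropy of order $d_h+d_a$, which suggests using confidence intervals narrower than those of a $d$-dimensional ellipsoid. There are three obstacles. Such intervals need a design independent of the noise, whereas in a cascade the clicks determine which features are observed. The usual independence constructions eliminate actions, and eliminating whole cascades does not preserve the planning recursion. Finally, the bias of a logistic estimate must be reduced without enlarging the $d^2$ term.

Our algorithm, `LayeredTopicUCB`, addresses all three. The contributions are as follows.

- **A smaller dimension factor.** For features fixed in advance, we replace $d_hd_a$ in the leading term by $\sqrt{d_hd_am}$, where $m\le d_h+d_a$ is defined in (2).
- **Adaptation to the optimal cascade.** We replace $\bar p^{K-1}T$ by the variance $\mathcal V_T$, remove $Kd^2$, and replace $\kappa_\star$ by the smaller $1/(1-\bar p)$. These gains also hold for adaptive features.
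- **A matching lower bound.** We show that $\bar p^{K/2}\sqrt{d_hd_amT}$ is the long-horizon minimax rate up to logarithms, under the conditions of Corollary 1. This settles both gaps.

### 1.1 Related Work

**Cascading bandits.** Kveton et al. [15] introduced cascading bandits, and Vial et al. [21] showed the importance of variance-aware confidence bounds for them. For history-independent clicks, Choi, Lee and Oh [7] give regret $\widetilde{\mathcal O}(\min\{K\bar p^{K-1},1\}d\sqrt T)$. Our lower bound rules out such fast decay in TopicCB. The closest work is [8], from which we take the model and the recursion over topic histories. Converting reach probabilities into observation counts follows Liu et al. [18].

**Bilinear bandits and layered algorithms.** Jang et al. [12] obtained $\widetilde{\mathcal O}(\sqrt{d_1d_2(d_1+d_2)T})$ regret for bilinear bandits with a linear link by discretizing the action space. We use their covering idea. Independent layers originate with Auer [3] and Chu et al. [9]. Jin [13] shows that the finite-action rates of such methods can fail for adaptive action sets. Our replacement for elimination keeps estimation errors proportional to gaps, in the spirit of [2, 19].

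**Logistic bandits and variance-dependent bounds.** Abeille et al. [1] obtained regret scaling with the variance at the optimal arm, and we use their self-bounding step. Fixed-design logistic intervals and layered algorithms appear in [14, 17], whose split into a linear term and a remainder we follow. Bae and Lee [4] use a pilot estimate and a correction to obtain $\widetilde{\mathcal O}(\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5})$ regret without context diversity. We also use the confidence sequence of Lee et al. [16], on-demand warm-up as in [10], and uncertainty weighting as in [23].

For MDPs, Wang et al. [22] give horizon-free variance bounds through the eluder dimension, which carries a curvature factor for logistic models [5]. Boudart et al. [6] give variance-aware bounds for logistic MDPs whose leading term is linear in the parameter dimension.

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$, $P(n,r)=n!/(n-r)!$ and $\|v\|_A^2=v^\top Av$. The Euclidean ball of radius $S$ in $\mathbb R^d$ is $\mathcal B_d(S)$. Unmarked matrix norms are operator norms. Put $\psi(z)=\log(1+e^z)$, so that $\mu=\psi'$ is the logistic function and $\dot\mu=\mu(1-\mu)$.

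**Problem setting.** There are $N\ge2$ items, partitioned into $G\ge K$ nonempty topics. Item $i$ has topic $z_i$. Let $\Pi$ be the set of ordered lists $C=(i_1,\dots,i_K)$ with distinct topics. In round $t\in[T]$, with $T\ge4$, the learner sees features $x_{t,i}\in\mathbb R^{d_a}$ and selects $C_t\in\Pi$. The history map $\phi$ is known and $\Theta_\star\in\mathbb R^{d_h\times d_a}$ is unknown. Write
$$u_{t,k}(C)=x_{t,i_k}\otimes\phi(z_{i_1},\dots,z_{i_{k-1}}),\qquad\theta_\star=\mathrm{vec}(\Theta_\star),$$
and $\mathcal U_t=\{u_{t,k}(C):C\in\Pi,\ k\in[K]\}$.

Given the past and $C_t$, the clicks $Y_{t,k}$ are independent Bernoulli variables with means $p_{t,k}(C_t)=\mu(u_{t,k}(C_t)^\top\theta_\star)$. The learner sees $Y_{t,k}$ exactly when $I_{t,k}:=\prod_{j<k}(1-Y_{t,j})$ equals one. Let
$$F_t(C)=\prod_{k=1}^K(1-p_{t,k}(C)),\qquad F_t^\star=\min_{C\in\Pi}F_t(C).$$
The expected reward is $1-F_t(C)$. Thus $\mathrm{Regret}_T=\mathbb E\sum_tr_t$, where $r_t=F_t(C_t)-F_t^\star$.

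**Remark 1.** We call the features *oblivious* if they form an arbitrary sequence fixed before play, and *adaptive* if they may depend on earlier rounds. The analysis of [8] applies to both cases, and we improve it in both. The gain in dimension is proved for oblivious features only.

## 3 Main Results

### 3.1 Hazard Reformulation for Order-Sensitive Planning

Define the *hazard*, *reach probability* and *information weight* by
$$B_t(C;\theta)=\sum_{k}\psi(u_k^\top\theta),\qquad R_k(\theta)=e^{-\sum_{j<k}\psi(u_j^\top\theta)},\qquad w_k(\theta)=R_k(\theta)\dot\mu(u_k^\top\theta),$$
where $u_k=u_{t,k}(C)$. We omit $\theta$ when it equals $\theta_\star$, and omit $t$ and $C$ when they are clear. Then $F_t(C)=e^{-B_t(C)}$. The *gap* of $C$ is $g_t(C)=\max_{C'}B_t(C')-B_t(C)$.

The hazard is a sum of scores of (history, item) pairs. Any such sum is maximized over $\Pi$ by one backward pass through the topic-history tree of [8]. The next proposition relates hazards to regret and information.

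**Proposition 1 (Regret and information).** *For every cascade, every position $k$ and all $a_1,\dots,a_K\ge0$,*
$$F-F^\star\le F\min\{1,g\},\qquad F\le R_k(1-p_k)=\frac{w_k}{p_k},$$
$$F\sum_kp_ka_k\le\Big(F(1-F)\sum_kw_ka_k^2\Big)^{1/2}.$$

### 3.2 Algorithm

For oblivious features set
$$m=\min\{d_h,K\log_2G\}+\min\{d_a,\log_2N\}.\tag{2}$$
For adaptive features set $m=d$. In either case $1\le m\le2d$. Given a norm bound $S\ge1$, let
$$\iota=8\log(2SdT),\quad\Lambda=3\log T,\quad\lambda=S^{-2},\quad\gamma=\frac1{600^2\Lambda^2d\iota},\quad\beta=18\sqrt{m\iota},$$
$$L_0=\lceil\log_2(2d)\rceil,\quad L=L_0+\lceil\log_2T\rceil,\quad\alpha_\ell=2^{L_0-\ell},\quad\epsilon_\ell=\frac{\max\{2^{-\ell},\sqrt{m/(2d)}\}}{12\Lambda}.$$
Note that $3\le\Lambda\le\iota$, $L\le\iota$ and $\epsilon_0=1/(12\Lambda)$. The algorithm keeps disjoint data sets in layers $0,\dots,L$.

**Pilot layer.** Layer 0 holds a collection $\mathcal D_0$ of single observations $(u,Y)$. Let $\mathcal L(\theta)=\sum_{\mathcal D_0}[\psi(u^\top\theta)-Yu^\top\theta]$, let $\hat\theta^0$ minimize $\mathcal L$ on $\mathcal B_d(S)$, and put
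$$\mathcal C=\{\theta\in\mathcal B_d(S):\mathcal L(\theta)\le\mathcal L(\hat\theta^0)+d\iota\}.$$

**Higher layers.** Layer $\ell\ge1$ starts with $A_\ell=\lambda\mathbf I$. Storing a round there creates a *record*. It consists of the played features $u_k$, the observed feedback, and the current values of
$$\bar\theta=\hat\theta^{\ell-1},\qquad\omega=\frac{\gamma}{\max\{\gamma,\ \max_k\|u_k\|^2_{A_\ell^{-1}}\}}.$$
The pilot $\bar\theta$ and weight $\omega$ of a record never change afterwards. The matrix is updated by
$$A_\ell\leftarrow A_\ell+\omega\sum_{k=1}^Kw_k(\bar\theta)u_ku_k^\top.\tag{3}$$
This update does not use the round's feedback.

For each position of a record, let $\tilde\mu_k$ equal $\mu$ on the interval $u_k^\top\bar\theta\pm\epsilon_{\ell-1}$, and continue it by tangent lines outside that interval. The estimate $\hat\theta^\ell$ solves
$$\lambda\theta+\sum_{\text{records}}\omega\sum_kI_k\big(\tilde\mu_k(u_k^\top\theta)-Y_k\big)u_k=0.\tag{4}$$
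The left side is the gradient of a strongly convex function, so there is exactly one solution.

**Cascade selection.** Define the additive bonus
$$W_\ell(C)=2\beta\sum_k\mu\big(u_{t,k}(C)^\top\hat\theta^{\ell-1}\big)\|u_{t,k}(C)\|_{A_\ell^{-1}}.$$

> **Algorithm 1** `LayeredTopicUCB`
>
> In round $t$, run the following steps until a cascade is played. Break ties by a fixed rule.
>
> 1. *Pilot test.* If some $C,k$ satisfy $\max_{\theta,\theta'\in\mathcal C}u_{t,k}(C)^\top(\theta-\theta')>\epsilon_0$, play $C$. If position $k$ is examined, add $(u_{t,k}(C),Y_{t,k})$ to $\mathcal D_0$.
> 2. *Saturation test.* If $\max_CB_t(C;\hat\theta^0)>2\log T$, play a maximizer and store nothing.
> 3. For $\ell=1,\dots,L$:
>    - (a) *Coverage test.* If some $C,k$ satisfy $\|u_{t,k}(C)\|^2_{A_\ell^{-1}}>\gamma$, play $C$ and store the round in layer $\ell$.
>    - (b) *Optimism test, only for $\ell>L_0$.* Let $C^\ell$ maximize $B_t(C;\hat\theta^{\ell-1})+8W_\ell(C)$. If $W_\ell(C^\ell)>\alpha_\ell/2$, play $C^\ell$ and store the round in layer $\ell$.
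> 4. Play $C^L$ and store nothing.

**Remark 2 (Computation).** A round uses $\mathcal O(\log(dT))$ passes over the history tree and refits at most one estimator. Step 1 solves two convex programs per (history, item) pair, whereas [8] uses a closed-form score. Item lists are never enumerated.

### 3.3 Regret Bound

We use the boundedness assumption of [8].

**Assumption 1 (Boundedness).** All features satisfy $\|x_{t,i}\|_2\le1$ and $\|\phi(s)\|_2\le1$. Moreover, $\|\Theta_\star\|_{\mathrm F}\le S$ for a known $S\ge1$.

**Definition 1 (Instance quantities).** Let $\underline q>0$ be a deterministic lower bound on all $p_{t,k}(C)$, and let $\bar p=1-\underline q$. The *optimal variance* is $\mathcal V_T=\sum_tF_t^\star(1-F_t^\star)$.

The algorithm needs none of these quantities.

**Theorem 1 (Regret upper bound).** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathrm{Regret}_T\le c\left(\sqrt{d\,m\,\iota^3\,\mathbb E\mathcal V_T}+\frac{S^2d^2\iota^5}{1-\bar p}\right)$$
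*for a universal constant $c$. Here $m$ is given by (2) for oblivious features, and $m=d$ for adaptive features.*

**Discussion of Theorem 1.** Since $\mathcal V_T\le\bar p^KT$, the leading term for oblivious features is at most
$$\widetilde{\mathcal O}\big(\bar p^{K/2}\sqrt{d_hd_a(d_h+d_a)T}\big).$$
Up to logarithms, this improves the leading term of (1) by a factor of at least $\sqrt{\min\{d_h,d_a\}/\bar p}$. The gain can be much larger. One unattractive item can push $\bar p$ close to one while leaving $\mathcal V_T$ exponentially small in $K$. The leading term also has no polynomial dependence on $S$.

For the largest valid $\underline q$ we have $1/\underline q\le\kappa_\star:=\sup1/\dot\mu(u^\top\theta_\star)$. Unlike $\kappa_\star$, it does not grow when some click probabilities approach one. Theorem 1 therefore implies (1), up to logarithms, for both kinds of features.

For the lower bound, put $m'=\min\{d_h,K\log_2G\}+\min\{d_a,\log_2(N/K)\}$.

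**Theorem 2 (Minimax lower bound).** *Let $d_h,d_a\ge4$ and $G\ge K\ge3$. Let $N$ be a multiple of $G$, and suppose $P(G,\lfloor K/3\rfloor)\ge d_h$. Fix $p\in(0,1)$, and put $b=\log\frac{1-p}p$ and $\sigma^2=p^K(1-p^K)$. If $\sigma^2T\ge2K^8d^2$, then for every algorithm there is an instance with oblivious features such that*
$$\mathrm{Regret}_T\ge\frac1{2500}\sqrt{d\,m'\,\sigma^2T}.$$
*The instance satisfies Assumption 1 with $S=4|b|+6$. All its logits lie in $[b,b+1/K]$, and $\mathcal V_T\le2\sigma^2T$.*

If $N\ge K^2$, then $m'\ge m/2$. Combining the two theorems gives the following.

**Corollary 1.** *In the setting of Theorem 2, suppose also that $N\ge K^2$, $p^K\le1/2$ and $S\ge4|b|+6$. Consider the oblivious instances that satisfy Assumption 1 and have all no-click probabilities at most $p$. Once $T$ exceeds a fixed polynomial in $K,d,S,p^{-K}$ and $1/(1-p)$, their minimax regret is*
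$$\widetilde\Theta\big(p^{K/2}\sqrt{d_hd_a\,m\,T}\big).$$

**Discussion of Theorem 2.** The exponent $K/2$ is necessary even when all logits are within $1/K$ of one another. The reason is that history dependence can hide all the information at the end of the cascade. The counting condition on $G$ supplies enough histories to use all rows of $\Theta_\star$. It holds, for example, if $G\ge d_h$.

There is no conflict with [8, Theorem 2]. For reference click probability $q$, that bound is at most a constant times $(1-q)^{K-1}\sqrt q\,d_hd_a\sqrt T$. Since $q(1-q)^{2K-2}\le1/K$, and $K\ge d_h/2$ there, it is $\mathcal O(\sqrt{d_h}\,d_a\sqrt T)$.

### 3.4 Regret Analysis

First, the tests for entering layer $\ell$ use only lower layers and $A_\ell$, and (3) uses predicted reach probabilities. For oblivious features, the design of a layer is thus independent of its own clicks. A union bound over the rank-one features then gives a radius of order $\sqrt{m\iota}$. Matrix concentration accounts for the difference between predicted and actual examination.

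Second, a pilot error $\epsilon$ adds about $\Lambda\epsilon\sqrt{d\iota}$ to that radius. Each coverage test halves $\epsilon$ until this addition is of order $\sqrt{m\iota}$. By Proposition 1, the regret of probing a position is at most the probability of seeing a non-click there. Each halving therefore costs $\widetilde{\mathcal O}(d^2/\underline q)$, however deep the position lies.

Third, the optimism test takes its mean from layer $\ell-1$ and its bonus from layer $\ell$. Either the maximizer's gap is bounded by a multiple of its bonus, or every cascade is estimated well relative to its gap. No cascade needs to be eliminated. The last inequality of Proposition 1 then turns the bonus into a variance bound.

## 4 Conclusion

For oblivious features, we determined the long-horizon minimax regret of TopicCB up to logarithms, under the size conditions of Corollary 1. The square-root decay in the no-click probability of the cascade is optimal, while linear dependence on $d_hd_a$ is not. We have not determined the best dimension dependence for adaptive features, and we do not claim that the additive term is optimal.

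## A Proof of Proposition 1

We have $F-F^\star=F(1-e^{-g})$, $F\le R_{k+1}=R_k(1-p_k)$ and $w_k=R_{k+1}p_k$. These give the first two claims. For the third, observe that
$$\sum_k\frac{p_k^2}{w_k}=\sum_k\frac{p_k}{R_{k+1}}=\sum_k\Big(\frac1{R_{k+1}}-\frac1{R_k}\Big)=\frac1F-1,$$
and apply Cauchy–Schwarz. ∎

## B Concentration Bounds

### B.1 Notation

Fix a round $t$ and a layer $\ell\ge1$. Write $\epsilon=\epsilon_{\ell-1}$, and let $A$ be $A_\ell$ at the start of round $t$. For any $\theta$, the sum $\sum_kw_k(\theta)$ is at most the probability of a click under $\theta$. Hence
$$\sum_kw_k(\theta)\le1,\qquad\lambda\mathbf I\preceq A\preceq(\lambda+T)\mathbf I.\tag{5}$$

Call a record of layer $\ell$ *valid* if its true hazard $B$ and its pilot satisfy
$$e^{\epsilon_0}B\le\Lambda,\qquad\max_k|u_k^\top(\bar\theta-\theta_\star)|\le\epsilon.$$
Validity is determined before the record's feedback. By Lemma E.1, a valid record has $\sum_kp_k\le B\le\Lambda$ and
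$$\Big|\log\frac{w_k(\bar\theta)}{w_k}\Big|\le\epsilon e^{\epsilon}\sum_{j<k}p_j+\epsilon\le(\Lambda+1)\epsilon\le\log2.\tag{6}$$

With sums running over the records stored in layer $\ell$ before round $t$, and over their positions, define
$$\xi=\sum\omega I_k(Y_k-p_k)u_k,$$
$$M=\lambda\mathbf I+\sum\omega I_k\dot\mu(u_k^\top\theta_\star)u_ku_k^\top,\qquad H=\lambda\mathbf I+\sum\omega w_ku_ku_k^\top.$$
Finally, put $Z=2SdT\ge8$ and $\chi=1+S^2T$. Thus $e^{-\iota}=Z^{-8}$, and the condition number of $A$ is at most $\chi$.

### B.2 Confidence and estimation error bounds

**Lemma B.1 (Pilot layer).** *With probability at least $1-1/T$, we have $\theta_\star\in\mathcal C$ in every round. On this event, the final pilot data satisfy*
$$\sum_{(u,Y)\in\mathcal D_0}\dot\mu(u^\top\theta_\star)\le392\,S^2d^2\iota^2/\epsilon_0^2.$$

**Lemma B.2 (Noise and censoring).** *Outside an event of probability $4Z^{-6}$, if all records stored in layer $\ell$ before round $t$ are valid, then:*

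- (a) $|u^\top A^{-1}\xi|\le9\sqrt{m\iota}\,\|u\|_{A^{-1}}$ *for all* $u\in\mathcal U_t$;
- (b) $\|\xi\|_{A^{-1}}\le9\sqrt{d\iota}$;
- (c) $\|A^{-1/2}(M-H)A^{-1/2}\|\le\Lambda\epsilon$.

**Lemma B.3 (Estimation error).** *If those records are valid and (a)–(c) hold, then every $u\in\mathcal U_t$ satisfies*
$$|u^\top(\hat\theta^\ell-\theta_\star)|\le\frac{\epsilon_{\ell-1}}{2\sqrt\gamma}\|u\|_{A^{-1}}.$$
*For $\ell>L_0$, the coefficient on the right is at most $\beta$.*

Let $\mathcal E$ be the event that Lemma B.1 holds and that the implication in Lemma B.2 holds for all $t$ and $\ell$. Since $TL\le Z^2$, we have $\mathbb P(\mathcal E)\ge1-2/T$.

### B.3 Proofs of Lemmas

**Proof of Lemma B.1.** Whether a position is examined is decided before its click is drawn. The stored pairs therefore follow a logistic model with predictable covariates. Lemma E.3 with $\delta=1/T$ gives the first claim, because $\log T+d\log(2eST)\le d\iota$.

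Suppose $\theta,\theta_\star\in\mathcal C$. For $(u,Y)\in\mathcal D_0$, put $z=u^\top\theta_\star$ and $D=u^\top(\theta-\theta_\star)$, so that $|D|\le2S$. The midpoint of $\theta$ and $\theta_\star$ lies in $\mathcal B_d(S)$. Hence
$$2d\iota\ge\mathcal L(\theta)+\mathcal L(\theta_\star)-2\mathcal L\Big(\frac{\theta+\theta_\star}2\Big)=\sum_{\mathcal D_0}D^2\int_0^1\min\{v,1-v\}\,\dot\mu(z+vD)\,dv.$$
Restricting to $v\le1/(2S)$ and using Lemma E.1 shows that each integral is at least $\dot\mu(z)/(8eS^2)$. With $H_0=\lambda\mathbf I+\sum_{\mathcal D_0}\dot\mu(z)uu^\top$, we obtain
$$\|\theta-\theta_\star\|^2_{H_0}\le44S^2d\iota+4\le49S^2d\iota.$$
A feature that triggers step 1 thus has $\|u\|^2_{H_0^{-1}}>c_0:=\epsilon_0^2/(196S^2d\iota)$. Apply Lemma E.4 to the updates of $H_0$, with $y=c_0\dot\mu(z)$. ∎

**Proof of Lemma B.2.**

*Step 1: independence for oblivious features.* Give each layer its own array of independent uniform variables indexed by $(t,k)$. Use one more array for steps 2 and 4. Generate the clicks of a round by thresholding the array of its destination. The destination is chosen before the feedback, so this produces the correct law.

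Let $\mathcal G$ be generated by the arrays of layers below $\ell$. We claim that the contents of those layers are $\mathcal G$-measurable, as are the times, cascades, pilots and weights of the records of layer $\ell$. This follows by induction on rounds. All tests up to and including those of layer $\ell$ read only the fixed features, the lower layers and $A_\ell$. The update (3) does not read feedback.

Consequently, given $\mathcal G$, the matrix $A$ and the validity of each record are fixed, and different records have independent feedback.

*Step 2: one direction.* Let $v$ be deterministic. In the oblivious case we condition on $\mathcal G$, and $v$ may be $\mathcal G$-measurable. Retain only those records that are valid and after whose update $\|v\|_{A_\ell}\le1$. Retention is decided before the feedback. By the definition of $\omega$, and by (6),
$$\omega(v^\top u_k)^2\le\gamma,\qquad\sum_{\text{retained}}\omega\sum_kw_k(v^\top u_k)^2\le2.$$

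A retained record contributes $\omega\sum_kI_k(Y_k-p_k)v^\top u_k$ to $v^\top\xi$. This has conditional mean zero. At most one click is observed, so its absolute value is at most $(1+\Lambda)\sqrt\gamma$. Its terms are uncorrelated, since $I_k$ depends only on earlier positions. Its conditional variance is therefore $\omega^2\sum_kw_k(v^\top u_k)^2$, and these variances sum to at most $2$.

The record's contribution to $v^\top Mv$ lies in $[0,\gamma\Lambda]$. Its conditional mean is the record's contribution to $v^\top Hv$. The corresponding conditional variances sum to at most $2\gamma\Lambda$.

If all records are valid and $\|v\|_A\le1$, then all are retained. For $0<x\le2d\iota$, Lemma E.2 and the choice of $\gamma$ give, in that case,
$$|v^\top\xi|\le3\sqrt x,\qquad|v^\top(M-H)v|\le3\sqrt{\gamma\Lambda x},\tag{7}$$
each outside an event of probability $2e^{-x}$. We will also use $6\sqrt{\gamma\Lambda m\iota}\le\Lambda\epsilon$, which follows from $\Lambda\epsilon\ge\frac1{12}\sqrt{m/(2d)}$.

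*Step 3: oblivious features.* Condition on $\mathcal G$ and suppose that all records are valid. Apply the first bound of (7) to the $d$ columns of $A^{-1/2}$, with $x=\iota$. This gives $\|\xi\|_{A^{-1}}\le3\sqrt{d\iota}$, and hence (b).

The records' contributions to $A^{-1/2}MA^{-1/2}$ are independent and positive semidefinite, with norm at most $\gamma\Lambda$. Their means sum to at most $2\mathbf I$, so their second moments sum to at most $2\gamma\Lambda\mathbf I$. The matrix part of Lemma E.2 with $x=\iota$ bounds the left side of (c) by $3\sqrt{\gamma\Lambda\iota}\le\Lambda\epsilon$.

For (a), homogeneity lets us normalize the nonzero item and history features to unit length. Put $\rho=1/(2\sqrt{\chi d})$. The unit sphere of $\mathbb R^n$ has a $\rho$-net of size $(3/\rho)^n$. Round $t$ has $N$ item features and at most $G^K$ relevant histories. For each of the two factors, take the smaller of the actual normalized set and a net.

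The Kronecker products of these points form a set $\mathcal N$ of size at most $(3/\rho)^m\le Z^{2m}$. Every normalized $u\in\mathcal U_t$ has a $u'\in\mathcal N$ with $\|u-u'\|_2\le2\rho$. By (5),
$$\|u-u'\|_{A^{-1}}\le d^{-1/2}\|u\|_{A^{-1}}.$$
Apply the first bound of (7) to $v=A^{-1}u'/\|u'\|_{A^{-1}}$ for all $u'\in\mathcal N$, with $x=m\iota$. Then
$$|u^\top A^{-1}\xi|\le3\sqrt{m\iota}\,\|u'\|_{A^{-1}}+3\sqrt{d\iota}\,\|u-u'\|_{A^{-1}}\le9\sqrt{m\iota}\,\|u\|_{A^{-1}}.$$
The total failure probability is at most $4dZ^{-8}+2Z^{-6m}\le4Z^{-6}$.

*Step 4: adaptive features.* Here $m=d$, so (a) follows from (b). Take a deterministic Euclidean net of $\mathcal B_d(S)$ with mesh $1/(8\sqrt{\lambda+T})$. Its size can be taken to be at most $(1+16\sqrt\chi)^d\le Z^{2d}$. Apply both bounds of (7) to every net point, with $x=d\iota$. The failure probability is at most $4Z^{-6d}$.

If $\|v\|_A\le1$, then $v\in\mathcal B_d(S)$. A net point $v'$ nearest to $7v/8$ satisfies $\|v'\|_A\le1$ and $\|v-v'\|_A\le1/4$. Passing from such points to the whole $A$-unit ball costs a factor $4/3$ for linear forms and a factor $2$ for quadratic forms. The left sides of (b) and (c) are therefore at most $4\sqrt{d\iota}$ and $6\sqrt{\gamma\Lambda d\iota}\le\Lambda\epsilon$. ∎

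**Proof of Lemma B.3.** Validity gives $\tilde\mu_k(u_k^\top\theta_\star)=p_k$. Equation (4) can thus be written as
$$Q(\hat\theta^\ell-\theta_\star)=\xi-\lambda\theta_\star,$$
where $Q$ is $M$ with each derivative replaced by a secant slope of $\tilde\mu_k$. Every slope of $\tilde\mu_k$ is within a factor $e^{2\epsilon}$ of $\dot\mu(u_k^\top\theta_\star)$. Together with (6), this gives
$$e^{-2\epsilon}M\preceq Q\preceq e^{2\epsilon}M,\qquad e^{-(\Lambda+1)\epsilon}A\preceq H\preceq e^{(\Lambda+1)\epsilon}A.$$
Let $E=A^{-1/2}QA^{-1/2}-\mathbf I$. Using (c), $\Lambda\ge3$ and $\Lambda\epsilon\le1/12$, we get
$$\|E\|\le e^{(\Lambda+3)\epsilon}-1+e^{2\epsilon}\Lambda\epsilon\le6\Lambda\epsilon\le\tfrac12.$$
Hence $\|(\mathbf I+E)^{-1}-\mathbf I\|\le12\Lambda\epsilon$. Also $\|\lambda\theta_\star\|_{A^{-1}}\le1$. Write $Q^{-1}=A^{-1}+A^{-1/2}((\mathbf I+E)^{-1}-\mathbf I)A^{-1/2}$ and apply (a) and (b):
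$$|u^\top(\hat\theta^\ell-\theta_\star)|\le\big(10\sqrt{m\iota}+120\Lambda\epsilon\sqrt{d\iota}\big)\|u\|_{A^{-1}}.$$
Since $\sqrt m\le17\Lambda\epsilon\sqrt d$, the coefficient is at most $300\Lambda\epsilon\sqrt{d\iota}=\epsilon/(2\sqrt\gamma)$. For $\ell>L_0$ we have $12\Lambda\epsilon=\sqrt{m/(2d)}$, and this last quantity equals $25\sqrt{m\iota/2}\le\beta$. ∎

## C Regret Upper Bound

### C.1 Lemmas used in the regret analysis

**Lemma C.1 (Accuracy of the layers).** *On $\mathcal E$, every record is valid. In a round that reaches step 3, every cascade satisfies $e^{\epsilon_0}B_t(C)\le\Lambda$. In such a round,*
$$\max_{u\in\mathcal U_t}|u^\top(\hat\theta^\ell-\theta_\star)|\le\epsilon_\ell\tag{8}$$
*holds for $\ell=0$ and for every layer whose coverage test is reached and does not trigger.*

**Lemma C.2 (Gap of the played cascade).** *On $\mathcal E$, a cascade played in step 3(b) at layer $\ell$ satisfies $g_t(C_t)\le32W_\ell(C_t)$. A cascade played in step 4 satisfies $g_t(C_t)\le16/T$.*

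### C.2 Proof of Theorem 1

**Pilot rounds.** Suppose that step 1 probes position $k$. By Proposition 1, $r_t\le R_k(1-p_k)$, which is the conditional mean of $I_k(1-p_k)$. The expected regret of these rounds is therefore at most
$$\mathbb E\sum_{(u,Y)\in\mathcal D_0}\big(1-\mu(u^\top\theta_\star)\big)\le\frac{392S^2d^2\iota^2}{\epsilon_0^2\,\underline q}+1=\mathcal O\Big(\frac{S^2d^2\iota^4}{\underline q}\Big).$$
Here we used Lemma B.1 and $1-p_k\le p_k(1-p_k)/\underline q$.

For all other rounds, the complement of $\mathcal E$ contributes at most $2$. We now work on $\mathcal E$.

**Rounds played in steps 2 and 4.** In step 2 the pilot test has not triggered, so all logit errors of $\hat\theta^0$ are at most $\epsilon_0$. Lemma E.1 gives $B_t(C_t)\ge2e^{-\epsilon_0}\log T\ge\log T$, and hence $r_t\le1/T$. In step 4, Lemma C.2 gives $r_t\le16/T$. These rounds contribute at most $16$.

**Coverage rounds.** For any round stored in a layer $\ell\ge1$, define, before the update,
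$$y_t=\omega\sum_kw_k(\bar\theta)\|u_k\|^2_{A_\ell^{-1}}.$$
By (5), $y_t\le\gamma\le1$. Applying Lemma E.4 to each layer gives
$$\sum_ty_t\le2Ld\iota.\tag{9}$$
In a coverage round, a position of largest norm has $\omega\|u_k\|^2_{A_\ell^{-1}}=\gamma$. By (6) and Proposition 1,
$$y_t\ge\gamma w_k/2\ge\gamma\underline q\,r_t/2.$$
These rounds contribute at most $4Ld\iota/(\gamma\underline q)=\mathcal O(d^2\iota^5/\underline q)$.

**Optimism rounds.** Here $\omega=1$, and $\mu(u_k^\top\bar\theta)\le2p_k$ by validity. Write $F=F_t(C_t)$. Lemma C.2, Proposition 1 and (6) give
$$r_t\le128\beta F\sum_kp_k\|u_k\|_{A_\ell^{-1}}\le128\beta\sqrt{2F(1-F)\,y_t}.$$
Let $\mathcal R$ be the sum of $r_t$ over these rounds. Since $F(1-F)\le F_t^\star(1-F_t^\star)+r_t$, Cauchy–Schwarz and (9) yield
$$\mathcal R\le a\sqrt{\mathcal V_T+\mathcal R},\qquad a=256\beta\sqrt{Ld\iota}=\mathcal O\big(\sqrt{dm\iota^3}\big).$$
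It follows that $\mathcal R\le a\sqrt{\mathcal V_T}+a^2$. Add the contributions, apply Jensen's inequality, and absorb $a^2$ into the additive term using $m\le2d$. ∎

### C.3 Proofs of Lemmas

**Proof of Lemma C.1.** We use induction on rounds, so assume that all earlier records are valid. If step 1 does not trigger, then (8) holds for $\ell=0$, because $\hat\theta^0,\theta_\star\in\mathcal C$. If step 2 does not trigger either, Lemma E.1 gives
$$e^{\epsilon_0}B_t(C)\le2e^{2\epsilon_0}\log T\le\Lambda.$$
If the coverage test of layer $\ell$ does not trigger, Lemma B.3 bounds the error in (8) by $\epsilon_{\ell-1}/2\le\epsilon_\ell$. A round stored in layer $\ell$ has passed layer $\ell-1$, so its record is valid. ∎

**Proof of Lemma C.2.** Drop the index $t$. We show that whenever the round passes all tests of a layer $\ell\ge L_0$,
$$|B(C;\hat\theta^\ell)-B(C)|\le\tfrac12g(C)+\alpha_\ell\qquad\text{for all }C.\tag{10}$$
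For $\ell=L_0$, Lemmas C.1 and E.1 bound the left side by $\epsilon_0\Lambda\le1=\alpha_{L_0}$.

Now let the round reach step 3(b) at a layer $\ell>L_0$, and assume (10) for $\ell-1$. By (8), every point between $u^\top\theta_\star$ and $u^\top\hat\theta^\ell$ is within $2\epsilon_0$ of $u^\top\hat\theta^{\ell-1}$. The mean value theorem and Lemma B.3 then give
$$|B(C;\hat\theta^\ell)-B(C)|\le W_\ell(C).\tag{11}$$
The optimality of $C^\ell$, together with (10) for $\ell-1$, gives for every $C$
$$8W_\ell(C)+\tfrac12g(C^\ell)\le8W_\ell(C^\ell)+\tfrac32g(C)+4\alpha_\ell.\tag{12}$$

If $W_\ell(C^\ell)>\alpha_\ell/2$, choose $C$ with $g(C)=0$. Then (12) gives $g(C^\ell)\le32W_\ell(C^\ell)$.

Otherwise, the right side of (12) is at most $\frac32g(C)+8\alpha_\ell$. Thus $W_\ell(C)\le\frac12g(C)+\alpha_\ell$, and (11) proves (10). Choosing $g(C)=0$ also gives $g(C^\ell)\le16\alpha_\ell$. Since $\alpha_L\le1/T$, the claim for step 4 follows. ∎

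## D Minimax Lower Bound

### D.1 Hard-Instance Construction

**Positions.** Put $q=1-p$, $K_1=\lfloor K/3\rfloor\ge K/5$ and $J=\min\{K_1,\lfloor1/q\rfloor\}$. Then
$$p^{J-1}\ge e^{-1},\qquad Jq\ge\min\{Kq/5,1/2\}\ge(1-p^K)/5.\tag{13}$$
The topics in the first $K_1$ positions form the cascade's *address*. The topics in the next $K_1$ positions form its *code*. The last $J$ positions are *hard*. These three groups are disjoint. Every topic has $N/G$ items.

**Words.** Let $h=\max\{h_{\rm H},h_{\rm A}\}$, where
$$h_{\rm H}=\min\Big\{\Big\lfloor\frac{d_h-2}2\Big\rfloor,\lfloor\log_2P(G-K_1,K_1)\rfloor\Big\},\qquad h_{\rm A}=\min\Big\{\Big\lfloor\frac{d_a-2}2\Big\rfloor,\Big\lfloor\log_2\frac NK\Big\rfloor\Big\}.$$
We have $P(G-K_1,K_1)\ge(G/3+1)^{K_1}\ge\max\{2,G^{K/10}\}$. So $h\ge1$, and $h$ is at least $1/20$ of each summand of $m'$. In particular, $h\ge m'/40$. A *word* is an element of $\{0,1\}^h$. There are two cases.

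- *Case H: $h=h_{\rm H}$.* For each address, map the possible codes onto the set of words.
- *Case A: $h>h_{\rm H}$.* List the items topic by topic and assign words to them cyclically.

In Case A, each word occurs in at least $K$ topics. Indeed, if $2^h\le N/G$, it occurs in all of them. Otherwise no topic repeats a word, and each word occurs at least $\lfloor N/2^h\rfloor\ge K$ times.

**Tiles and phases.** Cut a $(d_h-2)\times(d_a-2)$ array into a grid of $n$ tiles, ignoring leftover rows and columns. Tiles have shape $2h\times1$ in Case H and $1\times2h$ in Case A. Then
$$d/16\le nh\le d/2.\tag{14}$$
Group the cells of each tile into $h$ consecutive pairs, so that a word picks one cell from each pair.

Give each horizontal band of tiles a distinct address. This is possible because $P(G,K_1)\ge d_h$. Give each tile a *phase* of $\lfloor T/n\rfloor$ rounds. The *target address* of a phase is the address of its tile's band. Leftover rounds reuse the features of the last phase.

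**Features.** Set $\phi(s)=\frac12(1,\eta(s),\phi'(s))$ and $x_{t,i}=\frac12(1,\zeta_{t,i},x'_{t,i})$. The scalar coordinates are as follows.

- $\eta(s)=k/K$ if $s$ has length $k-1$ with $k\le K_1$. Otherwise $\eta(s)=0$.
- $\zeta_{t,i}=k/K$ if $z_i$ is the $k$th topic of the current target address. Otherwise $\zeta_{t,i}=0$.

We set $\phi'(s)=0$ unless $s$ immediately precedes a hard position and begins with the address of a band. For such histories, and for all items, the remaining coordinates are as follows.

- In Case H, $\phi'(s)$ is $h^{-1/2}$ times the indicator of the rows picked in that band by the code's word. The vector $x'_{t,i}$ is the unit vector of the current tile's column.
- In Case A, $\phi'(s)$ is the unit vector of that band's row. The vector $x'_{t,i}$ is $h^{-1/2}$ times the indicator of the columns picked in the current tile by the item's word.

All features have norm at most one. A position *selects* a cell if $\phi'$ is nonzero in the cell's row and $x'$ is nonzero in its column. A hard position selects at most $h$ cells, and never both cells of a pair.

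**Parameters.** For $\nu\in\{0,1\}^{nh}$, call cell $\nu_j$ of pair $j$ *good*. Let $\Theta'_\nu$ equal $\Delta\sqrt h$ on good cells and zero elsewhere. Define
$$\Theta_\nu=4\,\mathrm{diag}(b,1/K,\Theta'_\nu),\qquad\Delta^2=\frac n{4p^KqJT}.$$
The logit at a position is then
$$b+\eta\zeta/K+\Delta\cdot\#\{\text{selected good cells}\}.$$

### D.2 Proof of Theorem 2

In a round belonging to a phase, a *miss* consists of a hard position and a pair of the current tile whose good cell that position does not select.

**Lemma D.1 (Admissibility).** *We have $h\Delta\le1/(2K^4)$ and $\|\Theta_\nu\|_{\mathrm F}\le4|b|+6$. All logits lie in $[b,b+1/K]$. Moreover, $F_t^\star\ge p^K/e$ and $\mathcal V_T\le2\sigma^2T$.*

**Lemma D.2 (Cost of misses).** *In every round of a phase, $r_t\ge e^{-1}p^Kq\Delta\cdot\#\{\text{misses}\}$.*

Fix an algorithm, and let $\mathbb P_\nu$ be the law of its transcript under $\Theta_\nu$. Write $\nu^j$ for $\nu$ with bit $j$ flipped.

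**Lemma D.3 (Information).** *For every $\nu$, we have $\frac1{nh}\sum_j\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu^j})\le\frac12$.*

We conclude by Assouad's argument. Fix a pair $j$, a round of its phase and a hard position. The position cannot select both cells of the pair. Its miss probabilities under $\nu$ and $\nu^j$ therefore sum to at least $1-\mathrm{TV}(\mathbb P_\nu,\mathbb P_{\nu^j})$.

By Lemma D.3 and the inequalities of Pinsker and Jensen, this total variation distance averages at most $1/2$ over $\nu$ and $j$. For uniform $\nu$, the expected total number of misses is thus at least
$$\tfrac14\,nh\,\lfloor T/n\rfloor\,J\ge hJT/8.$$
By Lemma D.2, (13) and (14), some $\nu$ has
$$\mathrm{Regret}_T\ge\frac{p^Kq\Delta hJT}{8e}=\frac{\sqrt{h\cdot nh\cdot p^KqJ\cdot T}}{16e}\ge\frac1{16e}\sqrt{\frac{m'}{40}\cdot\frac d{16}\cdot\frac{\sigma^2}5\cdot T}.$$
Since $16e\sqrt{3200}<2500$, this and Lemma D.1 prove the theorem. ∎

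### D.3 Proofs of Lemmas

**Proof of Lemma D.1.** By (13), (14) and the assumption on $T$,
$$(h\Delta)^2\le nh^2\Delta^2=\|\Theta'_\nu\|_{\mathrm F}^2\le\frac{5(nh)^2}{4\sigma^2T}\le\frac1{4K^8}.$$
This gives the norm bound. It also gives the logit range, because address positions and hard positions are disjoint.

Since $\psi(b)=-\log p$, Lemma E.1 shows that every cascade satisfies
$$K\psi(b)\le B_t(C)\le\min\{K\psi(b)+1,\ 2K\psi(b)\}.$$
Hence $p^K/e\le F_t^\star\le p^K$ and $1-F_t^\star\le1-p^{2K}\le2(1-p^K)$. ∎

**Proof of Lemma D.2.** Let $\Psi(y)=\psi(b+y/K)$. On $y\ge0$ it is convex, with slope at least $q/K$. At address position $k$, write $\eta_k=k/K$, and let $\zeta_k$ be the coordinate of the chosen item. From $\eta\zeta=\frac12(\eta^2+\zeta^2)-\frac12(\eta-\zeta)^2$ we get
$$\Psi(\eta_k\zeta_k)\le\tfrac12\Psi(\eta_k^2)+\tfrac12\Psi(\zeta_k^2)-\frac q{2K}(\eta_k-\zeta_k)^2.$$
Topics do not repeat, so the nonzero $\zeta_k$ are distinct members of $\{\eta_1,\dots,\eta_{K_1}\}$. Thus $\sum_k\Psi(\zeta_k^2)\le\sum_k\Psi(\eta_k^2)$.

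The target address has hazard $\sum_k\Psi(\eta_k^2)$. Any other address has some $|\eta_k-\zeta_k|\ge1/K$, so it loses at least $q/(2K^3)$ in hazard.

The hard positions contribute at most $J\psi(b+h\Delta)$, and each remaining position contributes $\psi(b)$. All these maxima can be attained by one cascade with the target address. In Case H, choose a code with the good word. In Case A, choose $J$ items with the good word from distinct topics outside the address; at least $K-K_1\ge J$ such topics exist.

With the target address, each miss therefore adds at least $q\Delta$ to the gap, since $\psi'\ge q$ on $[b,\infty)$. With any other address, the gap is at least $q/(2K^3)\ge q\Delta hJ$, and there are at most $hJ$ misses. Finally, $r_t=F_t^\star(e^{g_t(C_t)}-1)\ge e^{-1}p^Kg_t(C_t)$. ∎

**Proof of Lemma D.3.** Flipping bit $j$ changes a logit only at hard positions that select a cell of pair $j$, and changes it by $\Delta$. The divergence between Bernoulli laws with logits $z$ and $z'$ is $\frac12\dot\mu(z'')(z-z')^2$ for some intermediate $z''$. On $[b,b+1/K]$ we have $\dot\mu\le e^{1/3}pq$.

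A hard position is examined with probability at most $p^{K-J}$. By the chain rule and (13), each affected position of a played cascade contributes at most
$$\tfrac12e^{1/3}p^{K-J+1}q\Delta^2\le2p^Kq\Delta^2.$$
Over all rounds and all pairs there are at most $hJT$ selections. The chain-rule expectations are all under the same law $\mathbb P_\nu$, so
$$\sum_j\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu^j})\le2p^Kq\Delta^2hJT=nh/2.\qquad∎$$

## E Auxiliary Lemmas

**Lemma E.1 (Logistic functions).** *We have $\dot\mu\le\mu\le\psi$. Each of $\psi$, $\log\psi$, $\log\mu$ and $\log\dot\mu$ is 1-Lipschitz.*

*Proof.* We have $\psi=-\log(1-\mu)\ge\mu$. The four derivatives are $\mu$, $\mu/\psi$, $1-\mu$ and $1-2\mu$. ∎

**Lemma E.2 (Bernstein inequalities [11, 20]).** *Let $X_i$ be martingale differences with $|X_i|\le a$, whose conditional variances sum to at most $s^2$. For $x>0$,*
$$\mathbb P\Big(\Big|\sum_iX_i\Big|>\sqrt{2s^2x}+ax\Big)\le2e^{-x}.$$
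*If instead the $X_i$ are independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le a$ and $\|\sum_i\mathbb EX_i^2\|\le s^2$, the same bound holds for $\|\sum_iX_i\|$ with right side $2de^{-x}$.*

**Lemma E.3 (Likelihood confidence [16, Theorem 3.1]).** *Consider logistic observations with predictable covariates of norm at most one and parameter $\theta_\star\in\mathcal B_d(S)$. Let $\mathcal L_n$ be the negative log-likelihood of the first $n$ observations, which is $n$-Lipschitz. With probability at least $1-\delta$, for all $n$,*
$$\mathcal L_n(\theta_\star)-\min_{\mathcal B_d(S)}\mathcal L_n\le\log\frac1\delta+d\log\max\Big\{e,\frac{2eSn}d\Big\}.$$

**Lemma E.4 (Elliptical potential).** *Suppose $\lambda\mathbf I=V_0\preceq\dots\preceq V_n\preceq(\lambda+T)\mathbf I$ and $0\le y_i\le\min\{1,\mathrm{tr}(V_{i-1}^{-1}(V_i-V_{i-1}))\}$. Then*
$$\sum_iy_i\le2d\log(1+T/\lambda)\le2d\iota.$$

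*Proof.* For $X\succeq0$ we have $\det(\mathbf I+X)\ge1+\mathrm{tr}X$. Hence $\log\det V_i-\log\det V_{i-1}\ge\log(1+y_i)\ge y_i/2$. Sum over $i$. ∎
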